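# Two Identical Machines Give Tight Lower Bounds for Energy Efficient Online Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive scheduling to minimize flow time plus energy with power function $s^\alpha$, and flow time alone with $(1+\epsilon)$-speed machines. Devanur and Huang gave online algorithms for weighted jobs on unrelated machines with competitive ratios $O(\alpha/\log\alpha)$ and $O(1/\epsilon)$. Their lower bound uses jobs that are confined to one machine, and it requires immediate dispatch. We show that both ratios are already optimal, up to a constant factor, for non-migratory algorithms on *two identical machines with unit weights*, even with randomization and delayed dispatch. We also show that beating these ratios by more than a constant factor is NP-hard *offline*, for non-migratory scheduling of unit-weight jobs with restricted assignment.

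Migration does not remove the difficulty. For integral flow time on sufficiently many identical machines, we prove that online algorithms with migration have competitive ratios $\Omega(\alpha/\log^2\alpha)$ and $\Omega(1/(\epsilon\log(1/\epsilon)))$ with two distinct weights. With unit weights we prove $\Omega((\alpha/\log\alpha)^{2/3})$ and $\Omega(\epsilon^{-2/3})$. All bounds are asymptotic in $\alpha$ or $1/\epsilon$.

## 1 Introduction

In the speed scaling model, a machine that runs at speed $s$ consumes power $f(s)$, typically $s^\alpha$. Jobs arrive over time, and the scheduler minimizes the energy used plus the weighted flow time of the jobs. In the related resource augmentation model, speeds are fixed and the algorithm's machines are $1+\epsilon$ times faster than those of the optimum.

Devanur and Huang [9] treated both models for unrelated machines with arbitrary weights, allowing preemption but not migration. Their primal-dual algorithms are $O(\alpha/\log\alpha)$-competitive and $O(1/\epsilon)$-competitive, respectively. They also proved a lower bound of $\Omega(\alpha/\log\alpha)$. In that proof the algorithm must assign a job at the moment of its release, and then a stream of jobs arrives that only one of the machines can process.

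This leaves several ways in which one might hope to do better. The cores of a processor are often identical, jobs often have equal priority, and jobs can wait in a common pool until they start. One might also know the jobs in advance, or be allowed to migrate them. We show that these hopes are largely unfounded. Our results are summarized in Table 1.

Without migration, *two identical machines with unit weights are as hard as the general problem*, up to a constant factor (Theorem 2.1). This holds for fractional and integral flow time, for randomized algorithms, and against a non-migratory optimum. In particular, the $O(1/\epsilon)$ bound of Chekuri et al. [6] for identical machines is optimal among non-migratory algorithms.

Knowing the future does not help a polynomial time algorithm either. For unit-weight jobs with restricted assignment and no migration, the online guarantees are the best possible approximation ratios up to a constant factor, unless P = NP (Theorem 3.1). The convex programs of [9] have a gap of the same order on two identical machines (Theorem 3.2).

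With migration on $m$ identical machines, we prove a lower bound of $\Omega(\sqrt{m/\epsilon})$ for integral flow time when $m$ is a power of two below a threshold (Theorem 4.1). At the threshold, the bound for weighted jobs is within one logarithmic factor of the upper bound. For unit weights a polynomial gap remains. We do not close either gap. Our constants are small, so none of the results says anything about $\alpha=2$ or $3$.

**Table 1: The upper bounds of [9] and the lower bounds of this paper.**

| Setting | Flow time plus energy, $f(s)=s^\alpha$ | Flow time, speed $1+\epsilon$ |
|---|---|---|
| Upper bound: online, unrelated machines, any weights [9] | $O(\alpha/\log\alpha)$ | $O(1/\epsilon)$ |
| Online, no migration, two identical machines, unit weights (Thm. 2.1) | $\Omega(\alpha/\log\alpha)$ | $\Omega(1/\epsilon)$ |
| Offline unless P = NP, no migration, restricted assignment, unit weights (Thm. 3.1) | $\Omega(\alpha/\log\alpha)$ | $\Omega(1/\epsilon)$ |
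| Online, migration, identical machines, two weights (Cor. 4.1)$^a$ | $\Omega(\alpha/\log^2\alpha)$ | $\Omega\big(\frac{1}{\epsilon\log(1/\epsilon)}\big)$ |
| Online, migration, identical machines, unit weights (Cor. 4.1)$^a$ | $\Omega((\alpha/\log\alpha)^{2/3})$ | $\Omega(\epsilon^{-2/3})$ |

$^a$ For integral flow time. The number of machines grows with $\alpha$ or $1/\epsilon$.

**Techniques and proof overview.** As in the lower bound of [9], a steep power function acts as a speed limit of $1+\epsilon$. This lets us treat both models together.

We start from a *gadget*: a short instance that can be packed with no idle time, but on which the algorithm falls behind by a constant fraction of the volume. If the machines stay fully loaded afterwards, the algorithm needs $\Omega(1/\epsilon)$ gadget lengths to catch up. With unit weights one such backlog is cheap, since it may consist of a single job. We therefore produce the full load by two smaller copies of the whole construction, as in a Cantor set of positive measure. Gadgets take only an $O(\epsilon)$ fraction of the time at each scale, so a typical moment lies in the recovery periods of $\Omega(1/\epsilon)$ scales at once. Three different gadgets give the results of Sections 2 and 3.

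Migration needs a different idea, since the algorithm can now avoid idling by working on long jobs first. We release a cascade of jobs that doubles in number and halves in size at each stage, followed by a burst of small jobs. Usually a short pause comes next. To keep all machines busy during the pause, the algorithm must either hold many old jobs or have delayed the burst. Occasionally the pause is omitted. A delayed burst is then very expensive, while the optimum holds only one job.

**Related work.** For identical machines without extra speed, Leonardi and Raz [16] proved that the optimal ratio for unit weights is $\Theta(\log\min\{P,n/m\})$. Here $n$ is the number of jobs and $P$ is the ratio of the largest to the smallest size. Logarithmic ratios are also possible without migration [2, 3]. For weighted jobs, Chekuri, Khanna and Zhu [8] proved polynomial lower bounds in $P$ and $n$. We take the use of many scales from [16], and the conflict between a long job and a burst of short ones from [16, 8]. The cascade in Section 4 and the accounting across its pauses are, to our knowledge, new.

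With speed $1+\epsilon$, ratio $O(1/\epsilon)$ is known on identical machines without migration [6], for the shortest remaining processing time rule [10], and on unrelated machines [1], improving on [5]. Flow time plus energy on identical machines was studied in [13, 14, 21], and the last of these proves lower bounds for particular greedy policies. Nguyen [19] obtained the $O(\alpha/\log\alpha)$ bound independently of [9]. We are not aware of a published lower bound for general clairvoyant algorithms on identical machines that comes within polylogarithmic factors of these upper bounds.

Offline and without extra speed, total flow time is hard to approximate within nearly logarithmic factors [11, 12], and polylogarithmic approximations are known [4]. The weighted problem is hard within a polynomial factor [7]. The hardness proofs for unit weights also repeat a hard instance over many scales. Our offline gadget is the reduction of Lenstra, Shmoys and Tardos [15].

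**Recent related work.** Lindermayr [17] rules out constant-competitive randomized algorithms for weighted flow time on one machine without extra speed. Megow and Zondervan [18] study the cost of forbidding migration when jobs have deadlines.

## 2 Scheduling without migration

We first define the problems.

**Input:** There are $m$ machines. Job $j$ has a release time $r_j$, a volume (or size) $v_j$ and a weight $w_j$. On *identical* machines every job may run anywhere. With *restricted assignment*, a special case of unrelated machines, each job has a set of allowed machines.

**Output:** For each machine $i$ and time $t$, a speed $s_{it}\ge0$ and at most one released job to process.

**Constraints:** Each job must receive $v_j$ units of work, on at most one machine at a time. In a *non-migratory* schedule, a job is tied to a machine once it has received a positive amount of work there. It need not be assigned earlier.

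**Objectives:** Let $\hat v_j(t)$ be the remaining volume of $j$ at time $t$, and let $c_j$ be its completion time. The integral flow time is $\sum_j w_j(c_j-r_j)$. The fractional flow time is $\sum_j w_j\int_{r_j}^\infty \hat v_j(t)/v_j\,dt$, which is never larger. For $0<\epsilon\le1/2$ we consider two models.

- In the **speed model**, the algorithm uses speeds at most $1+\epsilon$, the optimum uses speeds at most $1$, and the cost is the flow time.
- In the **energy model**, the cost is the flow time plus $\sum_i\int f(s_{it})\,dt$. The power function $f$ is convex and non-decreasing with $f(0)=0$. It is also *$\epsilon$-steep*, meaning that $f((1+\epsilon)s)\ge f(s)/\epsilon>0$ for some $s>0$.

An online algorithm learns all the data of a job at its release. Randomized algorithms face an oblivious adversary.

For $\alpha\ge4$, the function $s^\alpha$ is $\epsilon$-steep at $s=1$ with $\epsilon=(\log_2\alpha)/\alpha$, because $(1+\epsilon)^\alpha\ge2^{\epsilon\alpha}=\alpha\ge1/\epsilon$. In general we multiply all volumes by $s$ and all weights by $f(s)$, and so may assume that $s=f(s)=1$. Thus "unit weights" means equal weights for a general $f$, and weights equal to $1$ for $s^\alpha$.

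**Theorem 2.1.** *For all sufficiently small $\epsilon$ and in both models, every randomized non-migratory online algorithm has competitive ratio $\Omega(1/\epsilon)$ on two identical machines with unit weights. This holds for fractional and integral flow time, against a non-migratory optimum.*

**Corollary 2.1.** *For $f(s)=s^\alpha$, the optimal competitive ratio of non-migratory algorithms on two identical machines with unit weights is $\Theta(\alpha/\log\alpha)$ as $\alpha\to\infty$.*

The upper bound in the corollary is from [9, Theorems 2.3 and 3.2]. The rest of this section proves Theorem 2.1.

### 2.1 One cost function for both models

For a time interval $I$, define the work done above speed $1$ and above speed $1+\epsilon$:

$$X(I)=\sum_i\int_I(s_{it}-1)^+dt,\qquad Z(I)=\sum_i\int_I(s_{it}-1-\epsilon)^+dt .$$

We write $Z$ for $Z([0,\infty))$. We have

$$X(I)\le\epsilon m|I|+Z(I).\tag{2.1}$$

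During $I$, any $k$ machines perform at most $k|I|+X(I)$ work. Likewise, any $k$ jobs receive at most $k|I|+X(I)$ work.

**Lemma 2.1.** *In both models, a schedule of the algorithm with flow time $F$ costs at least $F+Z/(2\epsilon^2)$. A unit-speed schedule that finishes by time $H$ costs at most its flow time plus $mH$.*

*Proof.* In the speed model $Z=0$. In the energy model, the chord of $f$ between $1$ and $1+\epsilon$ has slope at least $(1/\epsilon-1)/\epsilon\ge1/(2\epsilon^2)$. Convexity gives $f(x)\ge(x-1-\epsilon)^+/(2\epsilon^2)$ for all $x\geq 0$. The second claim follows from $f(1)=1$. ∎

Call a finitely supported distribution over instances *$(a,b)$-hard* if, for some $H$, the following two conditions hold.

1. The instances have unit-speed schedules that finish by time $H$ and have expected integral flow time at most $amH$.
2. Every deterministic algorithm under consideration has $\mathbb E[F+Z/(2\epsilon^2)]\ge bmH$.

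By Lemma 2.1 and Yao's principle [22], such a distribution gives a lower bound of $b/(a+1)$ for randomized algorithms in both models.

### 2.2 From gadgets to flow time

A *gadget* is a finitely supported distribution over sets of unit-weight jobs, released in $[0,1)$ and of size at most $1$. In every outcome the total volume must be $m$, and the volume released in $[0,t]$ must be at least $mt$ for all $t\le1$.

The gadget is *packable* if every outcome can be finished by time $1$ at unit speed. Such a packing keeps all machines busy, so it implies the condition on released volume.

We consider two classes of algorithms: deterministic non-migratory online algorithms, and all non-migratory schedules. The gadget has *lag* $\delta$ for a class if every member satisfies

$$\mathbb E\big[U(1)+X([0,1])\big]\ge\delta m ,$$

where $U(1)$ is the volume unfinished at time $1$. A schedule may idle throughout $[0,1]$, so $\delta\le1$.

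**The nested instance.** Let $D=\lfloor\delta/(4\epsilon)\rfloor\ge1$ and $\eta=1/(2D)$. The interval $[0,1)$ is the *block* of level $0$.

- A block $B$ of level $k<D$ begins with a *head* of length $\eta|B|$. The head contains an independent sample of the gadget, with times and volumes scaled by $\eta|B|$. The rest of $B$ is its *tail*, which is split into two equal blocks of level $k+1$.
- A block $B$ of level $D$ is cut into $2D$ intervals of length $\eta|B|$. At the start of each, we release $m$ jobs of size $\eta|B|$ that may run on any machine.

All weights are $1$.

**Theorem 2.2.** *Suppose that the gadget has lag $\delta$ and that its outcomes have at most $\nu m$ jobs. Then the nested instance has the following properties.*

*(a) Every algorithm in the class has $\mathbb E[F+Z/(2\epsilon^2)]\ge\delta Dm/16$, where $F$ is its fractional flow time.*

*(b) If the gadget is packable, some unit-speed schedule finishes by time $1$ and has integral flow time at most $\nu m$. It is non-migratory if the packings are.*

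Let $U_B(t)$ be the unfinished volume at time $t$ of the jobs released so far in $B$, including those of its descendants. The first lemma shows that backlogs at different scales add up.

**Lemma 2.2.** *At every time $t$,*
$$\sum_{B\ni t}\frac{U_B(t)}{\eta|B|}\le2\sum_{j:\,r_j\le t}\frac{\hat v_j(t)}{v_j}.$$

*Proof.* Let $B'$ be the smallest block in which $j$ is released, so that $v_j\le\eta|B'|$. The job is counted only in $B'$ and its ancestors, and the $i$-th ancestor has length at least $2^i|B'|$. Hence $j$ contributes at most $\sum_{i\ge0}2^{-i}\hat v_j(t)/v_j$. ∎

The second lemma shows that a backlog lasts through the whole tail.

**Lemma 2.3.** *If $B$ has level less than $D$ and $t$ lies in its tail, then*
$$\mathbb E\,U_B(t)\ge\delta\eta m|B|/2-\mathbb E\,Z(B).$$

*Proof.* Condition on the samples in all other heads. Ignoring the algorithm's work on other jobs, and rescaling, gives an algorithm in the same class for the gadget in the head of $B$. So the unfinished volume of this gadget at the end $t_0$ of the head, plus $X(\text{head})$, has expectation at least $\delta\eta m|B|$.

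The tail is partitioned into smaller heads and intervals of level $D$. The volume released in $[t_0,t]$ is therefore at least $m(t-t_0)$. The work done in this period is at most $m(t-t_0)+X(\text{tail})$. Hence
$$\mathbb E\,U_B(t)\ge\delta\eta m|B|-\mathbb E\,X(B).$$
Now apply (2.1) and $\epsilon\le\delta\eta/2$. ∎

*Proof.* [Theorem 2.2] The second half of a block of level less than $D$ lies in its tail. Since $U_B\ge0$, Lemma 2.3 gives

$$\mathbb E\int_B\frac{U_B(t)}{\eta|B|}\,dt\ge\frac{\delta m|B|}{4}-D\,\mathbb E\,Z(B).$$

The blocks of level $k<D$ are disjoint and have total length $(1-\eta)^k\ge1/2$. Summing over these $D$ levels and using Lemma 2.2,

$$2\,\mathbb E F\ge\delta Dm/8-D^2\,\mathbb E Z .$$

Part (a) follows because $D\le1/\epsilon$.

For (b), pack every gadget within its head and run the jobs of level $D$ on release. Since $\nu\ge1$, at most $\nu m$ jobs are alive at any time. ∎

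### 2.3 A gadget for two identical machines

We describe the gadget on $[0,8)$, to be scaled by $1/8$. Choose $c\in\{2,3,4\}$ uniformly at random and let $T=9-c$.

- At time $0$, release three jobs of sizes $2$, $3$ and $4$.
- At time $1$, release a job of size $9-2c$.
- At time $T$, release two jobs of size $8-T$.

**Lemma 2.4.** *This gadget is packable without migration and has lag $1/48$ for non-migratory online algorithms.*

*Proof.* To pack it, run the initial job of size $c$ and then the fourth job on one machine. Run the other two initial jobs on the other machine. Both machines finish at time $T$, and each then takes one of the last two jobs.

Fix a deterministic algorithm. Let $R$ be the volume of the first four jobs that is unfinished at time $T$. Their total volume is $2T$. We claim that $R+X([0,T])\ge1$ with probability at least $1/3$. The algorithm's behavior in $[0,1)$ does not depend on $c$, and there are two cases.

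Suppose first that some machine does no work in $[0,1)$. Then the work done by time $T$ is at most $2T-1+X([0,T])$, and the inequality holds for every $c$.

Otherwise two initial jobs, of sizes $p$ and $q$, are tied to different machines. With probability $1/3$, $c$ is the third size, and then $T=p+q$. Consider the assignment of the first four jobs, placing unstarted jobs arbitrarily. The load on the machine of $p$ is one of

$$p,\qquad p+c,\qquad p+(p+q-c),\qquad p+(p+q).$$

None of these equals $p+q$, because $p,q,c$ are distinct and positive. The two loads are integers with sum $2T$, so one is at least $T+1$. That machine performs at most $T+X([0,T])$ work by time $T$. This proves the claim.

The last two jobs have volume $2(8-T)$, so $U(8)+X([0,8])\ge R+X([0,T])$. The expectation is at least $1/3$, which becomes $1/24=m/48$ after scaling. ∎

*Proof.* [Theorem 2.1] Apply Theorem 2.2 with $\delta=1/48$, $\nu=3$ and $D=\lfloor1/(192\epsilon)\rfloor$. The nested instance is $(3,D/768)$-hard for fractional flow time, and hence also for integral flow time. ∎

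## 3 Offline lower bounds

Theorem 2.2 does not require the lag to come from ignorance of the future. In this section it comes from computational hardness, and then from the absence of migration. We consider the speed model and the energy model with $f(s)=s^\alpha$. In the latter, $\epsilon=(\log_2\alpha)/\alpha$.

**Theorem 3.1.** *There is a constant $c_0>0$ such that the following holds for every fixed, sufficiently small $\epsilon$, unless P = NP. In either of these models, no polynomial time algorithm approximates the best non-migratory schedule within $c_0/\epsilon$ by a non-migratory schedule, for unit-weight jobs with restricted assignment. The number of machines is part of the input, and flow time may be fractional or integral.*

We use Petrank's theorem on bounded three-dimensional matching [20]. An instance consists of disjoint sets $A_1,A_2,A_3$ of size $n$ and a family of triples in $A_1\times A_2\times A_3$, with each element in at most $\Delta$ triples. There are constants $\Delta$ and $\gamma>0$ for which it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\gamma)n$ disjoint triples. We may assume that every element lies in some triple.

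*Proof.* [Theorem 3.1] We describe a deterministic gadget on $[0,2)$, following [15]. There is one machine for each triple, so $n\le m\le\Delta n$. All jobs are released at time $0$.

- Each element of $A_2\cup A_3$ gives a job of size $1$, allowed on the triples that contain it.
- Each $x\in A_1$ that lies in $d_x$ triples gives $d_x-1$ jobs of size $2$, allowed on those triples.

There are $m+n\le2m$ jobs, and their total volume is $2m$.

If there are $n$ disjoint triples, place the jobs of size $1$ on them and one job of size $2$ on every other machine. So the gadget is packable.

Suppose instead that at most $(1-\gamma)n$ triples are disjoint, and fix any assignment. For each $x\in A_1$, select a triple containing $x$ that has no job of size $2$. A selected machine has load $2$ only if it holds the jobs of both its other elements, and the selected triples with this property are disjoint. So at least $\gamma n$ machines have load at most $1$. The work done by time $2$ is then at most $2m-\gamma n+X([0,2])$. After scaling by $1/2$, the gadget has lag $\delta=\gamma/(2\Delta)$ for all non-migratory schedules.

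Build the nested instance with this $\delta$. For fixed $\epsilon$ it has $O(m)$ jobs and takes polynomial time to construct. By Theorem 2.2 and Lemma 2.1, the optimum is at most $3m$ in the first case. In the second case, every schedule available to the algorithm costs at least $\delta Dm/16$. An approximation ratio of $\delta D/96=\Omega(1/\epsilon)$ would distinguish the two cases. ∎

We next consider the convex programs $(\mathrm P_{\rm frac})$ and $(\mathrm P_{\rm int})$ of [9]. Every migratory schedule is feasible for them. On identical machines their objective is the fractional flow time, plus the energy, plus a third term that is at most $\sum_jv_j(f^*)^{-1}(w_j)$. Here $f^*(y)=\sup_s\{ys-f(s)\}$.

**Theorem 3.2.** *For every sufficiently small $\epsilon$ there is an instance with two identical machines and unit weights on which, in either of these models, every non-migratory schedule of the algorithm costs $\Omega(1/\epsilon)$ times the migratory optimum. For $f(s)=s^\alpha$, it also costs $\Omega(\alpha/\log\alpha)$ times the optimum of either convex program.*

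*Proof.* Take three jobs of size $2$, released at time $0$. With migration they can be finished by time $3$. Without migration some machine has load at least $4$, so $U(3)+X([0,3])\ge1$. After scaling, this gadget has lag $1/6$.

By Theorem 2.2, every non-migratory schedule of the nested instance costs $\Omega(1/\epsilon)$, while a migratory schedule has flow time at most $3$ and energy $2$. Finally, $f^*(2)\ge2-f(1)=1$. The third term of the programs is therefore at most twice the total volume, which is $2$. ∎

**Remark 3.1.** On identical machines, the integral upper bounds of [9] also hold against a migratory optimum, because their proofs compare the algorithm with $(\mathrm P_{\rm int})$. A job processed at speed $s$ incurs cost at rate $w_j+f(s)\ge s\,(f^*)^{-1}(w_j)$. So the third term is at most the cost of any migratory schedule.

## 4 Scheduling with migration

In this section the machines are identical, the algorithm may migrate jobs, and flow time is integral. The offline schedules that we construct use neither migration nor preemption.

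**Theorem 4.1.** *Let $\epsilon$ be sufficiently small and let $m=2^L\ge2$. In both models, every randomized online algorithm on $m$ identical machines has competitive ratio $\Omega(\sqrt{m/\epsilon})$ in each of the following cases:*

*(U) all jobs have unit weight, and $m^3\le1/(96\epsilon)$;*

*(W) jobs have two distinct weights, and $mL^2\le1/(96\epsilon)$.*

Taking $m$ as large as possible gives the following.

**Corollary 4.1.** *The ratio is $\Omega(\epsilon^{-2/3})$ for unit weights with $m=\Theta(\epsilon^{-1/3})$. It is $\Omega(1/(\epsilon\log(1/\epsilon)))$ for two weights with $m=\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$. For $f(s)=s^\alpha$, these bounds are $\Omega((\alpha/\log\alpha)^{2/3})$ and $\Omega(\alpha/\log^2\alpha)$.*

### 4.1 The instance

Set
$$\ell=\lfloor1/(96\epsilon)\rfloor\ge32,\qquad K=\big\lceil\sqrt{\ell/m}\,\big\rceil,\qquad M=16m .$$
In case (U) let $\mu=1/K$ and $D=\lfloor\ell/(4K)\rfloor$. In case (W) let $\mu=1/\ell$ and $D=1$. In both cases

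$$\max\{2,L\}\le K\le\ell/4,\qquad \ell\le K^2m,\qquad 1\le D\le\ell/(4m).\tag{4.1}$$

For the last inequality in case (U), note that $K\ge m$.

*Large* jobs have weight $1$. *Small* jobs have size $\mu$ and weight $K\mu$, which equals $1$ in case (U). A *stream of width $g$* on an interval with integer endpoints releases $g$ small jobs at every multiple of $\mu$ in the interval. Running these jobs on release occupies exactly $g$ machines.

A *round* has length $\ell$. With time measured from its start, it proceeds as follows.

1. At time $0$, release one large job of size $m$, called the *long job*.
2. For $i=1,\dots,L-1$, *stage $i$* is the interval $I_i=[m-m/2^{i-1},\,m-m/2^i)$. At its start, release $2^{i-1}$ large jobs of size $m/2^i$. Release a stream of width $m-2^{i-1}$ on $I_i$. The stages partition $[0,m-2)$.
3. Release a stream of width $m$ on $[m-2,m-1)$, called the *burst*.
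4. At time $m-1$, toss a coin.
   - With probability $1-1/K$ there is a *pause*: nothing is released in $[m-1,m)$. The *tail* is $[m,\ell)$.
   - With probability $1/K$ there is no pause. The tail is $[m-1,\ell-m)$, and a stream of width $m-1$ is released on $[\ell-m,\ell)$.

A round has $m/2$ large jobs, of total volume $(L+1)m/2\le m^2/2$.

A *block* consists of $M$ consecutive independent rounds. The instance is a block of level $0$, of length $H=M\ell$. In a block of level $k<D-1$, every unit interval of every tail holds an independent block of level $k+1$, with times and volumes scaled by $1/(M\ell)$. Weights are not scaled. In a block of level $D-1$, every tail holds a stream of width $m$.

**Lemma 4.1.** *There is a unit-speed schedule that keeps all machines busy throughout $[0,H]$ and finishes every job within the round and block that release it. Its expected flow time is at most $(K\mu+4DK/\ell)\,mH$.*

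*Proof.* Tails are scheduled recursively. Small jobs run on release unless stated otherwise.

In a round with a pause, run the long job in $[0,m]$ and the large jobs of stage $i$ in $[m-m/2^i,m]$. Exactly $2^{i-1}$ large jobs run during $I_i$, so the stream fits on the other machines. During $[m-2,m]$ all $m/2$ large jobs run, and the other $m/2$ machines process the burst in order of release. The large jobs have total flow time $mL$. The burst has total weight $Km$, so it contributes at most $2Km$.

In a round without a pause, run the large jobs of stage $i$ during $I_i$ and the long job during $[\ell-m,\ell]$. The large jobs have total flow time at most $mL+\ell$.

By (4.1), these contributions have expectation at most $mL+2Km+\ell/K\le4Km$ per round, in the units of the block. This is at most $4Km/\ell$ per unit of time for each of the $D$ levels. At most $m$ other small jobs are alive at any time, and they add at most $K\mu m$ per unit of time. ∎

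As a consequence, the volume released in any initial part of a block or of a tail is at least $m$ times the length of that part.

### 4.2 The cost of an online algorithm

Fix a deterministic online algorithm. For a block $B$, let $A_B(t)$ be the number of unfinished large jobs from the rounds of $B$ itself. Let $V_B(t)$ be the unfinished volume of all other jobs released in $B$, including those of its descendants, measured in the units of $B$. Define

$$\phi_B(t)=A_B(t)+K\,V_B(t).$$

**Lemma 4.2.** *At every time $t$, $\sum_{B\ni t}\phi_B(t)$ is at most twice the total weight of the unfinished jobs.*

*Proof.* A job contributes at most its weight to its own block. Ancestors exist only in case (U), where every weight is $1$. In the units of its $i$-th ancestor, a job has size at most $m/(M\ell)^i\le2^{-i}/K$, so it contributes at most $2^{-i}$ there. ∎

Now fix a block $B$, work in its units, and condition on all coins outside it. Let $t_r=(r-1)\ell+m-1$ be the time of the coin toss in round $r$. Let $o_r$ be the number of large jobs from rounds $1,\dots,r-1$ of $B$ that are unfinished at $t_r$. Let $q_r$ be the value of $V_B$ at $t_r$, excluding jobs released at $t_r$. Both are determined before the toss. Put

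$$Y=\sum_{r=1}^M\mathbb E[o_r+q_r].$$

The next lemma says that $Y$ cannot be small. If it were, the algorithm would idle in the pauses and old jobs would pile up.

**Lemma 4.3.** *$Y\ge Mm/32-\mathbb E\,X(B)/2$.*

*Proof.* Let $R_r$ be the unfinished volume at $t_r$ of all jobs released in $B$ before $t_r$. Large jobs have size at most $m$, so

$$R_r\le m\,o_r+q_r+m^2/2 .$$

Suppose that round $p$ has a pause. At most $o_p+m/2$ large jobs from the rounds of $B$ are available during it, and the other jobs of $B$ have remaining volume $q_p$. So the work done on jobs of $B$ in this pause is at most $o_p+m/2+q_p+X(\text{pause})$. Any other interval $I$ allows at most $m|I|+X(I)$ work. The volume released in $B$ before $t_r$ is at least $mt_r$, and hence

$$R_r\ge\sum_{p<r:\ p\text{ has a pause}}\big(m/2-o_p-q_p\big)-X(B).$$

Each pause has probability at least $1/2$, so $\mathbb E R_r\ge(r-1)m/4-Y-\mathbb E\,X(B)$. Averaging both bounds over $r$ gives

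$$\frac mM\,Y+\frac{m^2}2\ \ge\ \frac{(M-1)m}8-Y-\mathbb E\,X(B).$$

Since $m\le M$, $m^2/2=Mm/32$ and $(M-1)/8\ge3M/32$, we get $2Y\ge Mm/16-\mathbb E\,X(B)$. ∎

We now show that both old jobs and delayed volume are paid for in the tails.

**Lemma 4.4.** *$\mathbb E\int_B\phi_B(t)\,dt\ge m|B|/128-K\ell\,\mathbb E\,Z(B)$.*

*Proof.* We have $o_1=0$. For $r\ge2$, the jobs counted by $o_r$ are unfinished throughout the part $[m,\ell)$ of round $r-1$. This part has length at least $\ell/2$, so $\int_BA_B\,dt\ge\frac\ell2\sum_ro_r$.

Suppose that round $r$ has no pause. Its tail starts at $t_r$ and has length at least $\ell/2$. Every initial part of the tail releases at least $m$ times its length in volume, all of it counted by $V_B$. So throughout the tail,

$$V_B(t)\ge q_r-X(\text{tail})\ge q_r-\epsilon m\ell-Z(\text{round }r).$$

This event has probability $1/K$ and is independent of $q_r$. Since $V_B\geq 0$ and $Z\geq 0$, the expected integral of $KV_B$ over round $r$ is at least

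$$\frac\ell2\Big(\mathbb E\,q_r-\epsilon m\ell-K\,\mathbb E\,Z(\text{round }r)\Big).$$

Adding these bounds,

$$\mathbb E\int_B\phi_B\,dt\ge\frac\ell2\Big(Y-\epsilon mM\ell-K\,\mathbb E\,Z(B)\Big).$$

By Lemma 4.3, (2.1) and $\epsilon\ell\le1/96$, we have $Y-\epsilon mM\ell\ge Mm/64-\mathbb E\,Z(B)/2$. The lemma follows because $|B|=M\ell$. ∎

Both sides of Lemma 4.4 scale in the same way, so it also holds in the units of the whole instance.

*Proof.* [Theorem 4.1] Tails cover at least a $1-2m/\ell$ fraction of every block. By (4.1), the blocks of each level therefore have total length at least $(1-2mD/\ell)H\ge H/2$. Whether a block is present at a given position depends only on coins outside it, so we may sum Lemma 4.4 over all blocks. With Lemma 4.2 this gives

$$\mathbb E\big[F+DK\ell\,Z\big]\ge DmH/512 .\tag{4.2}$$

In case (U), $DK\ell\le\ell^2\le1/(2\epsilon^2)$ and $K\mu+4DK/\ell\le2$. By Lemma 4.1 and (4.2), the distribution is $(2,D/512)$-hard.

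In case (W), $D=1$ and $K\mu+4DK/\ell=5K/\ell$. Multiply all weights by $\ell/K$. The offline flow time is then at most $5mH$ in expectation, and (4.2) becomes $\mathbb E[F+\ell^2Z]\ge\ell mH/(512K)$. So the distribution is $(5,\ell/(512K))$-hard.

In both cases the competitive ratio is $\Omega(\ell/K)=\Omega(\sqrt{m/\epsilon})$. ∎
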